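# Balancing Simple Regret and Costs Optimally: From Best Arms to Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study selection in a multi-armed bandit when the learner pays for every observation and for the simple regret of its final choice. Harding and Kandasamy bounded this risk for best arm identification, leaving logarithmic factors, an additive gap and two open questions. We determine the risk up to universal constants for every configuration of gaps, and answer both questions. We also show that, under a target on expected simple regret, one policy is within a universal constant of every correct policy on every Gaussian instance. The corresponding statement is false at fixed confidence.

We then consider selecting a basis of an arbitrary matroid. Here the risk is governed by the expected gain in optimal value when the means are perturbed by noise with tail exponent three. We give one prior-free policy that is minimax optimal up to a universal constant on every matroid. Apart from a constant number of pulls per arm, it is also within a constant factor of the Bayes-optimal policy for every prior, once that prior is slightly blurred by noise with a fixed tail exponent in $[2,3)$. At exponent three, no policy has this property.

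## 1 Introduction

Best arm identification (BAI) is usually studied with a fixed budget or a fixed confidence. Harding and Kandasamy [1] proposed instead to minimize a penalty for the recommended arm plus a cost for each observation. When the penalty is the simple regret, this is the same as maximizing expected profit. The main question is then how much profit a learner must lose because it does not know the instance.

Their bounds answer this question up to logarithmic factors in the worst case, and on instances where the best arm is worth identifying exactly. They do not determine the answer when some comparisons are worth paying for and others are not. That situation is common, especially when several arms are selected.

**Example 1 (Several slots).** A firm will run $m$ of its $K$ ads, with a quota on each product line, and pays for each test impression. Some ads are clearly good, some are clearly bad, and some are nearly tied. The firm must decide from the data how precisely to resolve each comparison. Its feasible choices are the bases of a matroid.

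### 1.1 Model

There are $K\ge2$ arms with means $\mu\in\mathbb R^K$. A pull of arm $i$ costs $c>0$ and returns an independent reward $X$ with $\mathbb E e^{s(X-\mu_i)}\le e^{\sigma^2s^2/2}$ for all $s$. The learner knows $\sigma$ and $c$. In a *Gaussian instance* the rewards are $\mathcal N(\mu_i,\sigma^2)$. All lower bounds concern Gaussian instances.

A policy $\pi$ stops after $\tau$ pulls and recommends an element $\hat z$ of a known set $\mathcal Z\subseteq\{0,1\}^K$. We assume that no coordinate is constant on $\mathcal Z$. Let $P=\operatorname{conv}\mathcal Z$, and define

$$V(\mu)=\max_{z\in\mathcal Z}\langle\mu,z\rangle,\qquad r_\mu(x)=V(\mu)-\langle\mu,x\rangle,\qquad \mathcal R(\pi,\mu)=\mathbb E\,r_\mu(\hat z)+c\,\mathbb E\tau .$$

The *threshold* and the *gap* of arm $i$ are

$$\theta_i(\mu)=\mu_i+\max_{z_i=0}\langle\mu,z\rangle-\max_{z_i=1}\langle\mu,z\rangle,\qquad \Delta_i(\mu)=|\mu_i-\theta_i(\mu)|.$$

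The threshold does not depend on $\mu_i$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. We write $a=(\sigma^2c)^{1/3}$.

**Prior work.** In BAI, $\mathcal Z$ consists of the unit vectors. Order the arms so that $\mu_1\ge\dots\ge\mu_K$, which gives $\Delta_1=\Delta_2$, and let $H=\sum_{k\ge2}\Delta_k^{-2}$. When $\sigma^2cH\le\Delta_2$, the upper and lower bounds in [1] differ by a product of two logarithms. Otherwise their lower bound is $\Delta_2/4$, and their upper bound has an additional term of order $(K\sigma^2c)^{1/3}\log K$. They ask for a tighter lower bound when the gaps are unequal. They also conjecture that minimax policies cannot avoid the additive gap.

**This work.** We settle both questions, and then study general $\mathcal Z$.

### 1.2 Summary of our contributions and results

**The risk of BAI.** For $\varepsilon>0$, let

$$H_\varepsilon(\mu)=\sigma^2\sum_{k=2}^K\frac{\log(e+\Delta_k/\varepsilon)}{(\Delta_k+\varepsilon)^2},\tag{1}$$

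and let $\varepsilon^\star(\mu)$ solve $\varepsilon=cH_\varepsilon(\mu)$. One policy has risk $\lesssim\varepsilon^\star(\mu)+Kc$ on every instance. A policy that is given the gaps as lower bounds cannot guarantee better (Theorems 3 and 4). The additive gap conjecture holds (Corollary 3.1).

**Instance optimality.** Suppose instead that the expected simple regret must be at most $\varepsilon$ on all instances. Then the order of $H_\varepsilon(\mu)+K$ pulls is necessary at every $\mu$, and one policy attains it at every $\mu$ (Theorems 1 and 2). There is no averaging over permutations, no iterated logarithm, and no assumption that the best arm is unique.

*Proof ideas.* A mistake at scale $2^j\varepsilon$ is affordable if its probability is exponentially small in $j$. These allowances are summable, so adapting to the scale costs nothing.

**Matroids.** For general $\mathcal Z$ we define a complexity by a concave program over $P$, and give a policy whose risk is bounded by it (Theorem 6). For matroids we prove three statements about its tightness.

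1. At every $\mu$, the value of the program is, up to constants, the optimal Bayes risk for the means $\mu+a\xi$, where $\xi$ has independent coordinates with tail exponent three. It is also of the order of $\mathbb EV(\mu+a\xi)-V(\mu)$ (Theorem 5).
2. If the exponent is $\alpha\in[2,3)$, our policy is within a factor $O(1/(3-\alpha))$ of the best policy that knows $\mu$ and the noise law, up to an additive $O(Kc)$ (Theorem 7). No constant factor is possible at $\alpha=3$ (Proposition 8).
3. The same policy is minimax optimal up to a constant on every matroid (Corollary 6.1).

*Proof ideas.* The policy follows a regularized leader and samples each arm according to how undecided that leader is about it. For the lower bounds, the edge structure of $P$ splits the regret into one-armed testing problems. Noise with tail exponent $\alpha$ reverses a gap $\Delta$ with probability about $(a/\Delta)^\alpha$, and checking for a reversal costs about $a^3/\Delta^2$. The expected benefit of a check matches its cost at all scales exactly when $\alpha=3$.

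### 1.3 Related work

**BAI.** At fixed confidence, no policy is within a constant of every correct policy on every instance. Adapting to the gap costs an iterated logarithm even with two arms [2]. With many arms, the permutation-averaged complexity contains a gap entropy term, as recently settled in [3, 4]. Zhao et al. [5] bound simple regret at a fixed budget. Chick and Wu [6] give two-stage procedures that meet a target on expected simple regret.

Our Algorithm 1 is exponential-gap elimination [7], with median elimination [8] as its subroutine and with a different confidence schedule. Asking for less confidence at finer scales is familiar from cumulative regret [9].

**Cost of arm pulls.** Adusumilli [10] finds the minimax policy for two arms in the diffusion limit. Chick, Li and Hong [11] give frequentist two-stage procedures and a sequential heuristic for $K$ arms. Lai [12] constructs prior-free sequential tests that are asymptotically Bayes-optimal. Our comparison with Bayes policies is non-asymptotic and uniform in $K$, and takes the form of a smoothed analysis [13]. Tail exponent three also appears in Azevedo et al. [14], where it determines whether many small A/B tests are preferable to a few large ones.

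**Combinatorial pure exploration.** Our gaps are those of Chen et al. [15], and our width is a polyhedral version of theirs. For matroids of rank $m$, Chen, Gupta and Li [16] identify the best basis with $O(\sum_i\Delta_i^{-2}(\log(m/\delta)+\log\log\Delta_i^{-1}))$ pulls, and give worst-case bounds for approximate selection. For the total regret of top-$m$ selection, worst-case rates are in [17], and instance-dependent rates up to logarithms are in [18].

**Online learning.** Algorithm 2 combines several known devices. The Tsallis exponent $2/3$ and the matching sampling rates come from Rouyer and Seldin [19]. We also use the self-bounding argument [20], regularization at both ends of each coordinate [21], and optimistic updates [22]. Pareto perturbations serve as an alternative to Tsallis regularization in [23]. For bandits with paid observations, Tsuchiya and Ito [24] obtain bounds that involve $\log K$ and the smallest gap. We need a bound that follows all gaps and the geometry of $P$ with no such loss.

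**Paper organization.** Section 2 treats BAI, where the complexity is explicit. Section 3 treats general selection problems. The proofs are in the appendices.

## 2 Best Arm Setting

The function $x\mapsto\log(e+x)/(1+x)^2$ is decreasing. Hence each term of (1) decreases in its gap, and $\varepsilon^2H_\varepsilon$ is nondecreasing in $\varepsilon$. Also, $H_\varepsilon$ decreases continuously from $\infty$ to $0$, so $\varepsilon^\star$ is well defined.

### 2.1 A target on the simple regret

Call a policy *$\varepsilon$-correct* if, on every Gaussian instance, it stops almost surely and has expected simple regret at most $\varepsilon$.

**Lower bound.** The following bound applies even to a policy designed for the instance in question.

**Theorem 1.** *Every $\varepsilon$-correct policy satisfies $\mathbb E_\mu\tau\ge\max\{H_\varepsilon(\mu)/576,\,K-1\}$ at every $\mu$.*

**A policy for the target.** The subroutine $\mathrm{Halve}(S,n)$ runs rounds $\ell=0,1,\dots$ until one arm remains, and returns that arm. In round $\ell$ it pulls each remaining arm $\lceil n(3/2)^\ell\rceil$ times and keeps the empirically better half, rounded up. Every empirical mean uses fresh pulls.

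> **Algorithm 1** (input $\varepsilon$).
> Let $\gamma=5\cdot10^4$, $\varepsilon_j=2^j\varepsilon$ and $n_j=\lceil\gamma\sigma^2(j+1)/\varepsilon_j^2\rceil$. Let $J$ be the least $j\ge0$ with $n_j=1$. Start with $S=[K]$.
>
> For $j=J,J-1,\dots,0$:
> 1. If $|S|=1$, return its element.
> 2. Set $b=\mathrm{Halve}(S,n_j)$.
> 3. Pull each arm of $S$ another $n_j$ times, and delete every $i$ with $\hat\mu_i<\hat\mu_b-\varepsilon_j$.
>
> Return $\mathrm{Halve}(S,n_0)$.

**Theorem 2.** *On every sub-Gaussian instance, Algorithm 1 has expected simple regret at most $\varepsilon$, and $\mathbb E\tau\le C_0(H_\varepsilon(\mu)+K)$ for a universal constant $C_0$.*

Thus no $\varepsilon$-correct policy improves on Algorithm 1 by more than a universal factor on any Gaussian instance.

### 2.2 Simple regret with sampling costs

**Lower bound.** Let $\mathcal M(\mu)$ be the set of Gaussian instances $\mu'$ with $\Delta_k(\mu')\ge\Delta_k(\mu)$ for every arm $k$. A policy tuned to this class knows a lower bound on each gap, but not which arm is best.

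**Theorem 3.** *Let $\bar R=\sup_{\mu'\in\mathcal M(\mu)}\mathcal R(\pi,\mu')$ be finite, and write $\varepsilon^\star=\varepsilon^\star(\mu)$. Then*

$$\mathcal R(\pi,\mu)\ge\max\Big\{\frac{\varepsilon^\star}{576}\min\{1,(\varepsilon^\star/\bar R)^2\},\ (K-1)c\Big\}.$$

*In particular, $\bar R\gtrsim\varepsilon^\star+Kc$.*

A policy can therefore do much better than $\varepsilon^\star$ at $\mu$ only by doing much worse than $\varepsilon^\star$ on an instance with larger gaps.

**Corollary 3.1 (The additive gap is unavoidable).** *Let $\rho=(K\sigma^2c)^{1/3}$ and $A\ge1$. If $\pi$ has worst-case risk at most $A\rho$, then $\mathcal R(\pi,\mu)\ge\rho/(4608A^2)$ at every $\mu$ with $\Delta_K\le\rho$.*

On these instances, guessing has risk at most $\Delta_K$, which can be arbitrarily small. The corollary also holds when means are restricted to $[0,B]$, as in [1], provided that $\mu_1+24A\rho\le B$.

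**A policy for the risk.** The policy $\pi_1$ runs phases $p=0,1,\dots$. In phase $p$ it starts Algorithm 1 afresh with target $2^pKc$, and aborts if more than $8C_02^pK$ pulls are requested. It returns the answer of the first phase that finishes.

**Theorem 4.** *On every sub-Gaussian instance, $\mathcal R(\pi_1,\mu)\lesssim\varepsilon^\star(\mu)+Kc$. Consequently, for every $\mu$,*

$$\sup_{\mu'\in\mathcal M(\mu)}\mathcal R(\pi_1,\mu')\ \asymp\ \inf_\pi\sup_{\mu'\in\mathcal M(\mu)}\mathcal R(\pi,\mu')\ \asymp\ \varepsilon^\star(\mu)+Kc .$$

For example, suppose that two arms are tied for best and all others have gap $\sigma$. For small $c$, the three quantities above are of order $a$. The bounds of [1] give $0$ from below and $aK^{1/3}\log K$ from above.

## 3 Matroid Setting

The *width* $w$ of $\mathcal Z$ is the largest number of coordinates in which two adjacent vertices of $P$ differ. For the bases of a matroid, $w=2$ [25]. This covers BAI, top-$m$ selection, Example 1 and spanning trees. We state the results for arbitrary $\mathcal Z$ and display the dependence on $w$.

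For $x\in P$ and $\lambda\ge0$, define

$$\Psi(x)=\sum_i\min\{x_i,1-x_i\}^{2/3},\qquad F_\mu(\lambda)=\max_{x\in P}\{\lambda\Psi(x)-r_\mu(x)\},\qquad \Phi(\mu)=\int_0^1F_\mu(as^{-1/3})\,ds.\tag{2}$$

Thus $F_\mu$ measures how undecided a nearly optimal fractional choice can be. The quantity $\Phi$ averages it over the sampling costs $c/s$.

### 3.1 Lower bound

A policy that knows $\mu$ exactly has zero risk, so we consider policies that know it up to a small perturbation. For $\alpha\in[2,3]$, let $\xi$ have independent coordinates with density $\frac\alpha2(1+|y|)^{-\alpha-1}$. For Gaussian rewards, define

$$\mathcal R_\alpha(\pi,\mu)=\mathbb E\,\mathcal R(\pi,\mu+a\xi),\qquad \mathcal R^\star_\alpha(\mu;c)=\inf_\pi\mathcal R_\alpha(\pi,\mu).$$

The policy in the infimum may depend on $\mu$ and $\alpha$. The scale $a$ is the gap below which two arms are not worth comparing, and it tends to zero with $c$.

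**Theorem 5.** *Let $\alpha=3$. For every $\mathcal Z$, $\mu$ and $c$,*

$$w^{-3}F_\mu(a)\ \lesssim\ \mathcal R^\star_3(\mu;c)\ \le\ \mathbb EV(\mu+a\xi)-V(\mu)\ \lesssim\ F_\mu(a).$$

For matroids, the concave program, the Bayes risk and the gain from perturbation therefore agree up to universal constants.

### 3.2 A policy for general selection problems

Let $L=\lceil4\log(2+\sigma/c)\rceil$ and $T=\lceil L^{3/2}\sigma/c\rceil$. The policy first forms a baseline $b_i$ for each arm. It then makes *fractional observations*. An observation of size $h\le1$ gives an unbiased estimate $Y$ of $\mu_i-b_i$. There are two implementations.

- **Gaussian rewards.** Let $b_i$ be the first reward. Interpolate the partial sums of the later rewards by independent Brownian bridges, obtaining a Brownian motion with drift $\mu_i$ and variance $\sigma^2$. Read its next increment of length $h$, divide by $h$, and subtract $b_i$. Reading up to time $n$ takes $\lceil n\rceil$ pulls.
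- **Sub-Gaussian rewards.** Let $b_i$ be the mean of $L$ rewards. With probability $h$, pull the arm and set $Y=(X-b_i)/h$. Otherwise set $Y=0$.

> **Algorithm 2** (the policy $\pi_2$).
> Set $G_0=0$. For $t=1,\dots,T$, with $\lambda_t=a(T/t)^{1/3}$:
> 1. Compute $x_t=\arg\max_{x\in P}\{\langle G_{t-1}+b,x\rangle+48t\lambda_t\Psi(x)\}$.
> 2. For each $i$, set $u_{ti}=\min\{x_{ti},1-x_{ti}\}$ and $\delta_{ti}=\lambda_tu_{ti}^{-1/3}$. Make an observation $Y_{ti}$ of size $h_{ti}=\sigma^2/(t\delta_{ti}^2)$.
> 3. Let $\bar Y_{ti}$ be $Y_{ti}$ clipped to $[-t\delta_{ti},t\delta_{ti}]$. Set $g_{ti}=\bar Y_{ti}+s_{ti}\delta_{ti}$, where $s_{ti}=1$ if $x_{ti}\le1/2$ and $s_{ti}=-1$ otherwise.
> 4. Set $G_t=G_{t-1}+b+g_t$.
>
> Recommend a random $\hat z\in\mathcal Z$ with conditional mean $T^{-1}\sum_tx_t$.

Each term of $\Psi$ has infinite slope at $0$ and $1$, so $u_{ti}>0$. Also $h_{ti}\le(\sigma/(cT))^{2/3}\le1/L$. The algorithm is therefore well defined.

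**Theorem 6.** *For every $\mathcal Z$ and every Gaussian instance, $\mathcal R(\pi_2,\mu)\lesssim\Phi(\mu)+Kc$. For sub-Gaussian rewards, the same bound holds with $KcL$ in place of $Kc$.*

For BAI, $\Phi(\mu)\lesssim\varepsilon^\star(\mu)$ (Lemma 8), so $\pi_2$ also attains the bound of Theorem 4 on Gaussian instances. For any matroid, Theorems 5 and 6 give

$$\mathcal R(\pi_2,\mu)\lesssim\int_0^1\mathcal R_3^\star(\mu;c/s)\,ds+Kc.$$

In particular, suppose that $\mathcal R_3^\star(\mu;c')\le A\,(c')^{p}$ for all $c'\ge c$, with $p<1$. Then $\pi_2$ has risk $\lesssim Ac^p/(1-p)+Kc$ at the unperturbed instance $\mu$.

**Corollary 6.1 (Minimax rates).** *Let $\mathcal Z$ be the bases of a matroid, and let $D=\max_P\Psi$. Over Gaussian instances, the minimax risk is $\asymp aD+Kc$, and $\pi_2$ attains this order. With a fixed budget of $n\ge4K$ pulls, the minimax simple regret is $\asymp\sigma D^{3/2}/\sqrt n$.*

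### 3.3 Comparison with policies that know the instance

**Theorem 7.** *For every $\mathcal Z$, every $\mu$, every $\alpha\in[2,3]$ and every policy $\pi$,*

$$\mathcal R_\alpha(\pi_2,\mu)\ \lesssim\ w^3\min\Big\{\frac1{3-\alpha},\ \log\Big(2+\frac\sigma c\Big)\Big\}\,\mathcal R_\alpha(\pi,\mu)+Kc .$$

We may integrate this inequality against any distribution of $\mu$, with arbitrary correlations between arms. Take a matroid, a fixed $\alpha<3$, and any prior blurred by $a\xi$. Then $\pi_2$ is within a constant factor of Bayes-optimal, up to $O(Kc)$. It uses neither the prior nor $\alpha$.

**Proposition 8 (Three is the critical exponent).** *Consider BAI with two arms and $c/\sigma$ sufficiently small. For every policy $\pi$ there is a $\mu$ with $\mathcal R^\star_3(\mu;c)\lesssim c$ and $\mathcal R_3(\pi,\mu)\gtrsim c\log(\sigma/c)$.*

## 4 Conclusion

With simple regret as the penalty, not knowing the gaps costs only a constant factor in BAI. For matroids, one policy is both minimax optimal and competitive with Bayes-optimal policies under small heavy-tailed perturbations. We have not optimized the constants, and the ones in our proofs are large.

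**Future directions.** For general matroids, our instance-dependent lower bounds average over a perturbation. We do not prove an analogue of Theorem 3 for a class defined by the gaps alone. For large width, a different complexity is needed. If $\mathcal Z$ contains only the all-zero and all-one vectors, then $\Phi(0)\asymp Ka$, while uniform sampling has risk $\lesssim K^{2/3}a+Kc$.

## A Results from Prior Works

Let $N_i$ be the number of pulls of arm $i$, and let $\mathrm{kl}$ be the binary relative entropy.

**Lemma 1** ([26, Lemma 1]). *Suppose that a policy stops almost surely on the Gaussian instances $\mu$ and $\mu'$. For every event $E$ determined at the stopping time,*

$$\sum_i\mathbb E_\mu N_i\,\frac{(\mu_i-\mu_i')^2}{2\sigma^2}\ge\mathrm{kl}(\mathbb P_\mu(E),\mathbb P_{\mu'}(E)).$$

**Lemma 2** ([27]). *For $p,p'\in[0,1]$, we have $p+(1-p')\ge\frac12e^{-\mathrm{kl}(p,p')}$.*

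We also use three elementary facts, valid for positive $M$, $\lambda$ and $d$:

$$\mathrm{kl}(p,p')\ge p\log\frac1{p'}-\log2,\qquad s+Me^{-s}\ge1+\log M,\qquad \max_{u\ge0}\{\lambda u^{2/3}-du\}=\frac{4\lambda^3}{27d^2}.$$

## B Proof of Lower Bounds

### B.1 Best arm setting

**Lemma 3.** *Let $d_i=12(\Delta_i+\varepsilon)$, and let $\mu^{(i)}$ be $\mu$ with its $i$-th mean replaced by $\mu_1+d_i$. Then $\mu^{(i)}\in\mathcal M(\mu)$. If a policy stops almost surely and has expected simple regret at most $\varepsilon$ on each $\mu^{(i)}$, then $\mathbb E_\mu\tau\ge H_\varepsilon(\mu)/576$.*

*Proof.* Under $\mu^{(i)}$, arm $i$ has gap at least $d_i\ge\Delta_i$. An arm $k\ne i$ has gap $\mu_1-\mu_k+d_i\ge\Delta_k$. For $k=1$, this uses $d_i\ge\Delta_2=\Delta_1$. Hence $\mu^{(i)}\in\mathcal M(\mu)$.

We may assume $\mathbb E_\mu\tau<\infty$. Let $E_i$ be the event that arm $i$ is not recommended. The regret bound gives $\mathbb P_{\mu^{(i)}}(E_i)\le\varepsilon/d_i$. For all arms but at most one, $\mathbb P_\mu(E_i)\ge1/2$. The mean of arm $i$ moves by at most $2d_i$, so for these arms Lemma 1 gives

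$$\frac{2d_i^2}{\sigma^2}\,\mathbb E_\mu N_i\ge\frac12\log\frac{d_i}{4\varepsilon}\ge\frac12\log(e+\Delta_i/\varepsilon).$$

Thus $\mathbb E_\mu N_i\ge\sigma^2\log(e+\Delta_i/\varepsilon)/(576(\Delta_i+\varepsilon)^2)$. Among these $K$ expressions, the one for $i=1$ is the largest. Any $K-1$ of them therefore sum to at least $H_\varepsilon/576$. ∎

*Proof of Theorem 1.* The first bound is Lemma 3. For the second, suppose that with positive probability under $\mu$, arm $i$ is neither pulled nor recommended. This event has the same probability for every value of $\mu_i$. The regret then diverges as $\mu_i\to\infty$, a contradiction. Hence $\tau\ge K-1$ almost surely. ∎

*Proof of Theorem 3.* Raising one mean sufficiently far gives an instance of $\mathcal M(\mu)$. The preceding argument therefore gives $\tau\ge K-1$.

Lemma 3 with $\varepsilon=\bar R$ gives $\mathcal R(\pi,\mu)\ge cH_{\bar R}/576$. If $\bar R\le\varepsilon^\star$, then $cH_{\bar R}\ge\varepsilon^\star$. Otherwise $cH_{\bar R}\ge(\varepsilon^\star/\bar R)^2\varepsilon^\star$, because $\varepsilon^2H_\varepsilon$ is nondecreasing. In both cases $\bar R\ge\varepsilon^\star/576$. ∎

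*Proof of Corollary 3.1.* Apply Lemma 3 with $\varepsilon=A\rho$. The alternative instances have means at most $\mu_1+24A\rho$. Moreover, $cH_{A\rho}\ge c\sigma^2(K-1)/(2A\rho)^2\ge\rho/(8A^2)$. ∎

### B.2 General setting

Throughout, $z^\star\in\mathcal Z$ denotes an optimal choice for $\mu$.

**Lemma 4 (Geometry).** *For every $\mu$:*

1. *$\sum_i\Delta_i|x_i-z_i^\star|\le w\,r_\mu(x)$ for all $x\in P$.*
2. *$F_\mu(\lambda)\le w^2\sum_i\min\{\lambda,\lambda^3/\Delta_i^2\}$.*
3. *$F_\mu$ is nondecreasing, and $F_\mu(\kappa\lambda)\le\kappa^3F_\mu(\lambda)$ for $\kappa\ge1$.*

*Proof.* **Part 1.** A polytope lies in the cone spanned by its edges at any vertex. Hence $x-z^\star=\sum_jp_j(z^j-z^\star)$, where $p_j\ge0$ and the $z^j$ are the neighbors of $z^\star$. If $z^j_i\ne z^\star_i$, then $\Delta_i\le r_\mu(z^j)$. Therefore

$$\sum_i\Delta_i|x_i-z_i^\star|\le\sum_jp_j\sum_i\Delta_i|z_i^j-z_i^\star|\le w\sum_jp_jr_\mu(z^j)=w\,r_\mu(x).$$

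**Part 2.** Put $v_i=|x_i-z_i^\star|\in[0,1]$. By Part 1, $\lambda\Psi(x)-r_\mu(x)\le\sum_i(\lambda v_i^{2/3}-\Delta_iv_i/w)$. Maximize each term separately.

**Part 3.** Monotonicity follows from $\Psi\ge0$. Given $x\in P$, let $x'=z^\star+\kappa^{-3}(x-z^\star)$. Then $r_\mu(x')=\kappa^{-3}r_\mu(x)$. Concavity of $\min\{v,1-v\}$ gives $\Psi(x')\ge\kappa^{-2}\Psi(x)$. Hence $F_\mu(\lambda)\ge\kappa^{-3}(\kappa\lambda\Psi(x)-r_\mu(x))$. ∎

Now fix $\alpha\in[2,3]$ and write $\mu'=\mu+a\xi$. Let $\vartheta_i=(\theta_i(\mu')-\mu_i)/a$, which is a function of the coordinates $\xi_{-i}$ other than $\xi_i$. Almost surely, the optimal choice $z'$ for $\mu'$ satisfies

$$z_i'=\mathbf 1\{\xi_i>\vartheta_i\},\qquad\Delta_i(\mu')=a|\xi_i-\vartheta_i|.$$

Define

$$q(y)=\frac{1+(3-\alpha)\log(1+|y|)}{(1+|y|)^2},\qquad Q_\alpha=a\sum_i\mathbb E\,q(\vartheta_i).$$

**Lemma 5 (Reduction to one arm).** *For every policy $\pi$,*

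$$a\sum_i\mathbb E\,q(\Delta_i(\mu')/a)\ \lesssim\ Q_\alpha\ \lesssim\ w\,\mathcal R_\alpha(\pi,\mu).$$

*Proof.* **First inequality.** It suffices to show that $\mathbb E\,q(\xi_i-\vartheta)\lesssim q(\vartheta)$ for fixed $\vartheta$. The function $q$ decreases in $|y|$, and $\int q\le4$. Where $|\xi_i-\vartheta|\ge|\vartheta|/2$, we have $q(\xi_i-\vartheta)\le4q(\vartheta)$. Elsewhere $|\xi_i|>|\vartheta|/2$, so the density of $\xi_i$ is $\lesssim(1+|\vartheta|)^{-3}\le q(\vartheta)$. Each region contributes $\lesssim q(\vartheta)$.

**Second inequality.** We may assume that the right side is finite. Then $\pi$ stops almost surely for almost every $\xi$. By Lemma 4(1) and $w\ge1$,

$$w\,\mathcal R_\alpha(\pi,\mu)\ge\sum_i\mathbb E\,\ell_i,\qquad \ell_i=a|\xi_i-\vartheta_i|\,\mathbb P_{\mu'}(\hat z_i\ne z_i')+c\,\mathbb E_{\mu'}N_i .$$

Fix $i$ and $\xi_{-i}$, and view $\ell_i$ as a function of $\xi_i$. Assume $\vartheta_i\ge0$; the other case follows by reflection. Put $y=1+\vartheta_i$. The interval $I_0=[-2,-1]$ has probability $p_0\gtrsim1$, and $I_1=[2y,3y]$ has probability $p_1\gtrsim y^{-\alpha}$.

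Take $v_0\in I_0$ and $v_1\in I_1$. They lie on opposite sides of $\vartheta_i$, each at distance at least $y$, and $v_1-v_0\le5y$. Let $n$ be the expectation of $N_i$ when $\xi_i=v_0$, and put $s=25a^2y^2n/(2\sigma^2)$.

By Lemmas 1 and 2, the probabilities of $\hat z_i\ne z_i'$ at $v_0$ and at $v_1$ sum to at least $e^{-s}/2$. Also $cn=2as/(25y^2)$. Hence

$$p_0\ell_i(v_0)+p_1\ell_i(v_1)\gtrsim\frac a{y^2}\big(s+y^{3-\alpha}e^{-s}\big)\ge\frac a{y^2}\big(1+(3-\alpha)\log y\big)=a\,q(\vartheta_i).$$

Average $v_0$ and $v_1$ over the conditional laws of $\xi_i$ on $I_0$ and $I_1$. This gives $\mathbb E[\ell_i\mid\xi_{-i}]\gtrsim a\,q(\vartheta_i)$. Take expectations and sum over $i$. ∎

*Proof of Theorem 5.* Let $\Gamma=\mathbb EV(\mu')-V(\mu)$. Since $\mathbb E\xi=0$,

$$\mathbb E\,r_{\mu'}(x)=r_\mu(x)+\Gamma\quad\text{for every fixed }x\in P.\tag{3}$$

Recommending $z^\star$ without any pulls therefore has Bayes risk $\Gamma$. This is the middle inequality.

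For the last inequality, let $x=\mathbb Ez'$ and $u_i=\min\{x_i,1-x_i\}$. Then $\Gamma=a\sum_i\mathbb E[z_i'\xi_i]-r_\mu(x)$. Because $\mathbb E[z_i'\xi_i]=\mathbb E[(z_i'-1)\xi_i]$, this expectation is at most $\mathbb E[|\xi_i|\mathbf 1_E]$ for an event $E$ of probability $u_i$. Thus

$$\mathbb E[z_i'\xi_i]\le\int_0^\infty\min\{u_i,y^{-3}\}\,dy=\tfrac32u_i^{2/3}.$$

By Lemma 4(3), $\Gamma\le F_\mu(3a/2)\le4F_\mu(a)$.

For the first inequality, (3) gives $F_\mu(a)\le\mathbb EF_{\mu'}(a)+\Gamma$. Lemmas 4(2) and 5 give $\mathbb EF_{\mu'}(a)\lesssim w^2Q_3$. By the symmetry of $\xi_i$,

$$\Gamma\le a\sum_i\mathbb E[\xi_i\mathbf 1\{\xi_i>\vartheta_i\}]=a\sum_i\mathbb E[\xi_i\mathbf 1\{\xi_i>|\vartheta_i|\}]\le\tfrac34Q_3 .$$

Hence $F_\mu(a)\lesssim w^2Q_3\lesssim w^3\mathcal R_3^\star(\mu;c)$, by Lemma 5. ∎

*Proof of Proposition 8.* Let $\mu^+=(\sigma,0)$ and $\mu^-=(0,\sigma)$. Theorem 5 and Lemma 4(2) give $\mathcal R_3^\star(\mu^\pm;c)\lesssim a^3/\sigma^2=c$.

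For small $c/\sigma$, the event $a|\xi_1-\xi_2|\le\sigma/2$ has probability at least $1/2$. On this event, $\mu^++a\xi$ and $\mu^-+a\xi$ have different best arms, and their gaps are at least $\sigma/2$. Let $n$ be the expected number of pulls on the first instance. By Lemmas 1 and 2, the two risks sum to at least

$$cn+\tfrac\sigma4e^{-n/2}\ge2c\log\frac\sigma{8c}.$$

After averaging over $\xi$, one of $\mu^+$ and $\mu^-$ satisfies the claim. ∎

## C Upper Bounds for Algorithm 1

We repeatedly use the following sub-Gaussian bound. The difference of two empirical means, each from $n$ pulls, exceeds its expectation by $x$ with probability at most $e^{-nx^2/(4\sigma^2)}$.

**Lemma 6 (Halving).** *$\mathrm{Halve}(S,n)$ uses at most $16n|S|$ pulls. Let $\Lambda$ be the best mean in $S$ minus the mean of the returned arm. Then $\mathbb P(\Lambda>x)\le12e^{-nx^2/(400\sigma^2)}$ for $x\ge0$, and $\mathbb E\Lambda\le213\sigma/\sqrt n$.*

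*Proof.* Round $\ell$ has at most $2|S|2^{-\ell}$ arms, each pulled at most $2n(3/2)^\ell$ times. Summing gives the first claim.

Suppose that the best surviving mean falls by more than $x_\ell$ in round $\ell$. Then at least half of the arms are more than $x_\ell$ below the best arm and yet match or beat it empirically. By Markov's inequality, this has probability at most $2\exp(-n(3/2)^\ell x_\ell^2/(4\sigma^2))$.

Take $x_\ell=0.1\,x\,(0.9)^\ell$ and $y=nx^2/(400\sigma^2)$. Since $1.215^\ell\ge1+\ell/5$,

$$\mathbb P(\Lambda>x)\le2\sum_{\ell\ge0}e^{-y(1+\ell/5)}\le12e^{-y}\qquad\text{for }y\ge1.$$

For $y<1$ the bound is trivial. Integrating over $x$ bounds $\mathbb E\Lambda$. ∎

*Proof of Theorem 2.* **Regret.** At level $j$, condition on $S$ and $b$. Fix a best arm of $S$, and let $g\ge0$ be its advantage over $b$. That arm is deleted with probability at most

$$e^{-n_j(g+\varepsilon_j)^2/(4\sigma^2)}\le e^{-n_jg^2/(4\sigma^2)}\,e^{-\gamma(j+1)/4}.\tag{4}$$

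Arm $b$ is never deleted at this level, so the best surviving mean falls by at most $g$. We have $ge^{-n_jg^2/(4\sigma^2)}\le\sigma/\sqrt{n_j}\le2^j\varepsilon/\sqrt\gamma$. The expected falls over all levels therefore sum to at most $\varepsilon/\sqrt\gamma$. By Lemma 6, the last call loses at most $213\varepsilon/\sqrt\gamma$ in expectation. The total is less than $\varepsilon$.

**Pulls.** Level $j$ uses at most $17n_j|S|$ pulls, and the last call uses at most $16n_0|S|$. Pulls occur only when $|S|\ge2$, in which case $|S|\le2|S\setminus\{1\}|$. Hence $\tau\le66\sum_{i\ge2}\tau_i$, where $\tau_i$ is the sum of $n_j$ over the levels that are run with $i\in S$.

Before rounding, the numbers $n_j$ at least halve when $j$ increases by one, and they exceed $1$ for $j<J$. So $\sum_{j=k}^Jn_j\le5n_k$. If $\Delta_i<3\varepsilon$, this gives $\tau_i\le5n_0\lesssim1+\sigma^2/(\Delta_i+\varepsilon)^2$.

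Otherwise, let $k$ be the largest $j\le J$ with $3\varepsilon_j\le\Delta_i$. Arm $i$ can take part in a level below $k$ only if one of the following occurs:

- Arm 1 is deleted at a level above $k$.
- Arm 1 is present at level $k$, but $\mu_b<\mu_1-\varepsilon_k$.
- At level $k$ we have $\mu_b-\mu_i\ge2\varepsilon_k$, but arm $i$ is not deleted.

By (4), Lemma 6 and the sub-Gaussian bound, these events have total probability $\lesssim e^{-\gamma(k+1)/400}\le4^{-k}$. Thus $\mathbb E\tau_i\lesssim n_k+4^{-k}n_0\lesssim n_k$. If $k=J$, then $n_k=1$. Otherwise $\Delta_i/6<\varepsilon_k\le\Delta_i/3$, and

$$n_k\lesssim1+\frac{\sigma^2\log(e+\Delta_i/\varepsilon)}{(\Delta_i+\varepsilon)^2}.$$

Summing over $i\ge2$ completes the proof. ∎

*Proof of Theorem 4.* Write $\eta_p=2^pKc$. Given that phase $p$ is reached, it costs at most $8C_0\eta_p$. Its expected contribution to the regret is at most that of a run that is never aborted, which is at most $\eta_p$.

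If $\eta_p\ge\varepsilon^\star$, then $H_{\eta_p}\le\eta_p/c=2^pK$. By Theorem 2 and Markov's inequality, the phase is then aborted with probability at most $1/4$. Let $p^\star$ be the first such phase. The risk is at most

$$(1+8C_0)\Big(\sum_{p\le p^\star}\eta_p+\sum_{p>p^\star}4^{p^\star-p}\eta_p\Big)\lesssim\eta_{p^\star}\le2\varepsilon^\star+Kc.$$

Finally, evaluate the summand of (1) at all $K$ gaps. Then $H_\varepsilon$ is the sum of the $K-1$ smallest values, so it cannot increase when the gaps increase. Hence $\varepsilon^\star(\mu')\le\varepsilon^\star(\mu)$ on $\mathcal M(\mu)$. Theorem 3 gives the matching lower bound. ∎

## D Upper Bounds for Algorithm 2

**Lemma 7 (Stability).** *Let $x$ maximize $f=\langle G,\cdot\rangle+\beta\Psi$ over $P$, where $\beta>0$, and let $u_i=\min\{x_i,1-x_i\}$. If $|g_i|\le\beta u_i^{-1/3}/24$ for all $i$, then*

$$\max_{v\in P}\{f(v)+\langle g,v\rangle\}\le f(x)+\langle g,x\rangle+\frac6\beta\sum_ig_i^2u_i^{4/3}.$$

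*Proof.* Let $\psi(y)=\min\{y,1-y\}^{2/3}$ and $d=v-x$. Put $B_i=\psi(x_i)+\psi'(x_i;d_i)-\psi(v_i)$, where $\psi'$ is the one-sided directional derivative. Optimality of $x$ gives $f'(x;d)\le0$, so $f(v)\le f(x)-\beta\sum_iB_i$.

Within distance $u_i$ of $x_i$, we have $\psi''\le-\frac29(2u_i)^{-4/3}\le-u_i^{-4/3}/12$, apart from a concave kink at $1/2$. So if $|d_i|\le u_i$, then $B_i\ge d_i^2u_i^{-4/3}/24$. In this case $g_id_i-\beta B_i\le6g_i^2u_i^{4/3}/\beta$.

The quantity $B_i$ is convex along each ray in $d_i$ and vanishes at $0$. So if $|d_i|>u_i$, then $B_i\ge|d_i|u_i^{-1/3}/24$. In this case $g_id_i-\beta B_i\le0$. Summing over $i$ proves the lemma. ∎

*Proof of Theorem 6.* **Baselines.** Let $d_i=|b_i-\mu_i|$. Call arm $i$ *bad* if $d_i>\sigma\sqrt L$ in the Gaussian implementation, or if $d_i>\sigma$ in the sub-Gaussian one. In both cases, an arm is bad with probability at most $2e^{-L/2}\le2c^2/\sigma^2$, and $\mathbb Ed_i^2\le\sigma^2$. Put $\omega_i=d_i\mathbf 1\{i\text{ is bad}\}$. By the Cauchy–Schwarz inequality, $\mathbb E\omega_i\le2c$.

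**One observation.** Let $\mathbb E_t$ condition on the baselines and on the observations before round $t$. Fix $t$ and $i$, and drop these indices. We decompose $Y=Y'+Y''$.

- In the Gaussian implementation, let $Y''=\mu_i-b_i$. The length $h$ is determined by earlier observations, so $Y'$ is conditionally $\mathcal N(0,\sigma^2/h)$.
- In the sub-Gaussian implementation, let $Y''=\mathbf 1\{\text{pull}\}(\mu_i-b_i)/h$.

In both cases,

$$\mathbb E_tY=\mu_i-b_i,\qquad \mathbb E_t(Y')^2\le\sigma^2/h=t\delta^2,\qquad\mathbb E_tY'Y''=0,\qquad\mathbb E_t|Y''|=d_i.$$

If the arm is not bad, then $\mathbb E_t(Y'')^2\le t\delta^2$, using $h\le1/L$. So $\mathbb E_tY^2\le2t\delta^2$, and we use $|Y-\bar Y|\le Y^2/(4t\delta)$. If the arm is bad, we use instead

$$|Y-\bar Y|\le(Y')^2/(4t\delta)+|Y''|,\qquad \bar Y^2\le2(Y')^2+2t\delta|Y''|.$$

In either case, since $g=\bar Y+s\delta$,

$$|\mathbb E_t\bar Y-(\mu_i-b_i)|\le\delta+\omega_i,\qquad\mathbb E_tg^2\le6t\delta^2+4t\delta\omega_i.\tag{5}$$

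**Bias.** If $z_i^\star-x_{ti}$ has sign $s_{ti}$, then the added term $s_{ti}\delta_{ti}$ offsets the error $\delta$ in (5). Otherwise $|z_i^\star-x_{ti}|=u_{ti}$. In both cases,

$$(z_i^\star-x_{ti})(\mu_i-b_i-\mathbb E_tg_{ti})\le2u_{ti}\delta_{ti}+\omega_i.$$

Since $u_{ti}\delta_{ti}=\lambda_tu_{ti}^{2/3}$, summing over $i$ gives

$$r_\mu(x_t)\le\mathbb E_t\langle b+g_t,z^\star-x_t\rangle+2\lambda_t\Psi(x_t)+\sum_i\omega_i.\tag{6}$$

**Following the leader.** Let $\beta_t=48t\lambda_t$ and $M_t=\max_P\{\langle G_t,\cdot\rangle+\beta_t\Psi\}$, with $\beta_0=M_0=0$. We have $|g_{ti}|\le2t\delta_{ti}=\beta_tu_{ti}^{-1/3}/24$ and $\beta_t-\beta_{t-1}\le48\lambda_t$. Lemma 7 with $G=G_{t-1}+b$ yields

$$M_t\le M_{t-1}+\langle b+g_t,x_t\rangle+48\lambda_t\Psi(x_t)+\frac6{\beta_t}\sum_ig_{ti}^2u_{ti}^{4/3}.\tag{7}$$

By (5), the last term has conditional mean at most $\lambda_t\Psi(x_t)+\sum_i\omega_i$. Define

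$$\mathrm{Reg}=\frac1T\sum_t\mathbb E\,r_\mu(x_t),\qquad\mathrm{Cost}=\frac1T\sum_t\mathbb E\,\lambda_t\Psi(x_t).$$

Both are finite, and $\mathrm{Reg}$ is the expected simple regret of $\pi_2$. Sum (7) over $t$, use $M_T\ge\langle G_T,z^\star\rangle$, and apply (6). This gives

$$\mathrm{Reg}\le51\,\mathrm{Cost}+4Kc.\tag{8}$$

**Self-bounding.** By (2) and Lemma 4(3), $102\lambda_t\Psi(x_t)\le r_\mu(x_t)+102^3F_\mu(\lambda_t)$. Since $F_\mu$ is nondecreasing, $T^{-1}\sum_tF_\mu(\lambda_t)\le\Phi(\mu)$. Hence

$$102\,\mathrm{Cost}\le\mathrm{Reg}+102^3\,\Phi(\mu).$$

Together with (8), this shows that $\mathrm{Reg}+\mathrm{Cost}\lesssim\Phi(\mu)+Kc$.

**Sampling cost.** Because $c\sigma^2=\lambda_t^3t/T$,

$$c\sum_{t,i}h_{ti}=\frac1T\sum_t\lambda_t\Psi(x_t).\tag{9}$$

The Gaussian implementation makes at most $2K+\sum_{t,i}h_{ti}$ pulls. The sub-Gaussian one makes $KL+\mathbb E\sum_{t,i}h_{ti}$ pulls in expectation. So $c\,\mathbb E\tau$ is at most $\mathrm{Cost}+2Kc$ and $\mathrm{Cost}+KcL$, respectively. ∎

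**Lemma 8 (The best arm case).** *For BAI, $\Phi(\mu)\lesssim\varepsilon^\star(\mu)$.*

*Proof.* On the simplex, $\Psi(x)\le2\sum_{k\ge2}x_k^{2/3}$. For $\eta>0$, we also have $r_\mu(x)+\eta\ge\sum_{k\ge2}(\Delta_k+\eta)x_k$. Hence $F_\mu(\lambda)\le\eta+2\lambda^3\sum_{k\ge2}(\Delta_k+\eta)^{-2}$. Take $\lambda=as^{-1/3}$ and $\eta=\varepsilon^\star s^{-1/2}$, and integrate over $s$:

$$\Phi(\mu)\le2\varepsilon^\star+4\sigma^2c\sum_{k\ge2}\int_{\varepsilon^\star}^\infty\frac{d\eta}{\eta(\Delta_k+\eta)^2}\lesssim\varepsilon^\star+cH_{\varepsilon^\star}=2\varepsilon^\star .$$

The second inequality follows by splitting each integral at $\max\{\Delta_k,\varepsilon^\star\}$. ∎

*Proof of Corollary 6.1.* We have $F_\mu(\lambda)\le\lambda D$, with equality at $\mu=0$. Theorem 6 gives worst-case risk $\lesssim aD+Kc$. Theorem 5 at $\mu=0$ gives the lower bound $\kappa aD$, for a universal $\kappa>0$.

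A policy with finite worst-case risk must pull every arm almost surely. Otherwise, with positive probability it leaves some arm $i$ unpulled and outputs a particular value of $\hat z_i$. Its regret then diverges as $\mu_i\to\infty$ or as $\mu_i\to-\infty$. So $Kc$ is also a lower bound.

Given a budget $n\ge4K$, choose $c$ so that $cn=3aD$, which means $a=\sigma\sqrt{3D/n}$. By (9), $\pi_2$ always makes at most $2K+3aD/(2c)\le n$ pulls. Its regret is $\lesssim aD+Kc\lesssim\sigma D^{3/2}/\sqrt n$.

Conversely, a policy with budget $n$ has worst-case regret at least $\kappa aD-cn$ for every $c$. Choosing $c$ so that $cn=\kappa aD/2$ gives the matching bound. ∎

*Proof of Theorem 7.* We bound $\Phi(\mu')$ in two ways. Write $y_i=\Delta_i(\mu')/a$. By Lemma 4(2),

$$\Phi(\mu')\le w^2a\sum_i\int_0^1\min\Big\{s^{-1/3},\frac1{sy_i^2}\Big\}\,ds .$$

The integral equals $3/2$ if $y_i\le1$, and $(3/2+3\log y_i)/y_i^2$ otherwise. For $\alpha<3$, it is therefore $\lesssim q(y_i)/(3-\alpha)$.

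Alternatively, split the integral in (2) at $s_0=\min\{1,c/\sigma\}$. Below $s_0$, use $F_{\mu'}(\lambda)\le K\lambda$. Above $s_0$, use Lemma 4(3). Then

$$\Phi(\mu')\le\tfrac32Kc+F_{\mu'}(a)\log(2+\sigma/c),$$

and $F_{\mu'}(a)\lesssim w^2a\sum_iq(y_i)$ by Lemma 4(2). Combining the two bounds with Theorem 6,

$$\mathcal R(\pi_2,\mu')\lesssim Kc+w^2\min\Big\{\frac1{3-\alpha},\ \log\Big(2+\frac\sigma c\Big)\Big\}\,a\sum_iq(y_i).$$

Take the expectation over $\xi$ and apply Lemma 5. ∎
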